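\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb, amsmath, amsthm, enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\begin{frontmatter}

\title{A Characterisation of Bayesian Dirichlet Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian Dirichlet (BD) scores are used to select among Bayesian networks, decomposable models and staged trees. They factorise over the counts of events, and their score-equivalent versions amount to adding an imaginary sample to the data. Such scores have been derived for one family of models at a time, and it has not been known which models and priors have either property. We answer both questions for finite outcome spaces. If a marginal likelihood is a product of \emph{arbitrary} positive functions of event counts, then the prior consists of independent Dirichlet distributions on the stages of a \emph{staged partition}, a generalisation of a square-free staged tree in which the stages need not occur in any order. No graph, parametrisation, density or independence is assumed. Moreover, the models of staged partitions are the only ones for which maximum likelihood prediction, after adding any imaginary sample, scores all orderings of the data equally. The BDepu score extends to this class and remains score-equivalent. The class is strictly larger than that of square-free staged trees, and we identify the trees within it.
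\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Bayesian model selection for categorical data rests largely on one formula. The Bayesian Dirichlet (BD) metric writes the marginal likelihood as a product of ratios of Gamma functions, each of which involves the number of units that experienced some event. It was obtained for Bayesian networks by \citet{cooper92}, for decomposable models by \citet{dawid93}, and for staged trees and chain event graphs by \citet{freeman11}. In each case a graph is given, and the prior is built from Dirichlet distributions attached to its parts.

When a score is used for causal discovery, it should not distinguish between representations of the same set of distributions. For Bayesian networks this \emph{score equivalence} is achieved by the BDe and BDeu scores \citep{heckerman95}. \citet{hughes22} achieved it for square-free staged trees with the BDepu, which spreads an imaginary sample evenly over the root-to-leaf paths. Their proof tracks the cancellation of event counts under the swap and resize operators of \citet{gorgen18}, and they ask about the general properties of such scores.

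These results leave open how much of the construction is a matter of choice. There might be priors other than the Dirichlet, or models unlike any graphical model, whose scores factorise in the same way. Likewise, an imaginary sample can be added to the data under any model at all, and this might give a Bayesian score far beyond staged trees. In this paper we settle both points by proving two converses.
\begin{enumerate}[itemsep=2pt]
\item Take any prior on the distributions over a finite set. Its marginal likelihood is a product of positive functions of event counts if and only if it is a product of independent Dirichlet distributions on a \emph{staged partition} (Theorem~\ref{thm:priors}). The stages, their independence and the Gamma functions are all conclusions.
\item Take any model that is closed in the open probability simplex, and predict each observation by maximum likelihood from the earlier ones together with an imaginary sample. The resulting score ignores the order of the data, whatever the imaginary sample, if and only if the model is that of a staged partition (Theorem~\ref{thm:models}). With a uniform imaginary sample, the score is then the BDepu.
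\end{enumerate}
A staged partition has stages and edges just as a staged tree does, but it need not have a root.

Section~\ref{sec:partitions} introduces staged partitions and determines which of them are trees. Section~\ref{sec:main} discusses earlier characterisations and proves the two theorems. Section~\ref{sec:example} works through a model with five outcomes that has a BDepu score but is not a square-free staged tree model, and Section~\ref{sec:discussion} considers consequences and limitations.

\section{Staged Trees and Staged Partitions}
\label{sec:partitions}

Let $\Omega$ be a set of $N$ outcomes. An \emph{event} is a non-empty subset $A\subseteq\Omega$. Its indicator vector is $\one_A$, and we abbreviate $\one_{\{i\}}$ to $\one_i$. For $u\in\R^\Omega$ we write $u(A)=\sum_{i\in A}u_i$. Let $\N=\{0,1,\dots\}$, let $O=(0,\infty)^\Omega$, and let $\Delta=\{p\in O: p(\Omega)=1\}$, with closure $\overline\Delta$. A \emph{model} is a non-empty subset of $\Delta$ that is closed in $\Delta$.

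In a staged tree the outcomes are the root-to-leaf paths. All situations in a stage $s$ share one vector of transition probabilities, so we may regard $s$ as a set of edge labels $e$ with probabilities $\theta_e$. Let $A_e$ be the set of paths that use the label $e$. The tree is \emph{square-free} if no path meets a stage twice, and then the events $A_e$ with $e\in s$ are disjoint. We keep these data and discard the tree.

\begin{definition}[Staged partition]
A \emph{staged partition} $\mathcal S$ of $\Omega$ consists of a finite set of \emph{edges}, divided into non-empty \emph{stages}, an event $A_e$ for each edge $e$, and a weight $\lambda_i>0$ for each outcome $i$, subject to two conditions.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item In each stage $s$ the events $A_e$, $e\in s$, are disjoint. Their union is denoted by $A_s$.
\item Let $\Theta$ be the set of positive vectors $\theta$ with $\sum_{e\in s}\theta_e=1$ for every stage $s$. For all $\theta\in\Theta$, the numbers
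\[
p_i(\theta)=\lambda_i\prod_{e:\,i\in A_e}\theta_e,\qquad i\in\Omega,
\]
sum to one.
\end{enumerate}
Its model is $\M(\mathcal S)=\{p(\theta):\theta\in\Theta\}$.
\end{definition}

A stage with only one edge has no effect and may be deleted. If there are no stages, the model is a single distribution.

A \emph{configuration} is a choice of one edge from every stage. An outcome $i$ is \emph{compatible} with a configuration if every edge $e$ with $i\in A_e$ has been chosen. The configurations are the vertices of the closure of $\Theta$, and $p(\theta)$ is affine in the parameters of each stage. Hence (b) says that the outcomes compatible with any one configuration have total weight one. When all weights equal one, the outcomes therefore partition the configurations into subcubes. In general, a staged partition describes independent categorical variables, one for each stage, whose values are missing at random under a known mechanism. Such mechanisms were studied by \citet{robins97} and, more generally, by \citet{gill08}.

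\begin{lemma}\label{lem:ratio}
If $p=p(\theta)$ and $e\in s$, then $\theta_e=p(A_e)/p(A_s)$.
\end{lemma}
\begin{proof}
Write $\sum_i p_i(\theta)=q+\sum_{e\in s}\theta_eq_e$, where $q=p(\Omega\setminus A_s)$ and $q_e=p(A_e)/\theta_e$ do not involve the parameters of $s$. The sum equals one for all values of those parameters, so $q_e=1-q=p(A_s)$.
\end{proof}

It follows that $\M(\mathcal S)$ is closed in $\Delta$. The likelihood separates over the stages, so for counts $u\in O$ the maximum likelihood estimate (MLE) is
\begin{equation}\label{eq:mle}
p(\hat\theta(u)),\qquad\text{where }\hat\theta_e(u)=u(A_e)/u(A_s)\text{ for }e\in s.
\end{equation}
To recognise the trees, define for each event $B$
\[
\kappa(B)=\#\{s: B\subseteq A_s\}-\#\{e: B\subseteq A_e\}.
\]

\begin{lemma}\label{lem:tree}
The function $\kappa$ depends only on $\M(\mathcal S)$. This model is a square-free staged tree model if and only if $\kappa(B)>0$ whenever $|B|\ge2$.
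\end{lemma}
\begin{proof}
The model determines its MLE, and hence, by unique factorisation, the net exponent of each $u(A)$ in \eqref{eq:mle}. The sum of these exponents over $A\supseteq B$ is $-\kappa(B)$.

Note that $\kappa(B)$ counts the stages $s$ such that $B$ lies in $A_s$ but in no $A_e$ with $e\in s$. In a tree, the last situation shared by the paths in $B$ belongs to such a stage.

Conversely, delete the one-edge stages and grow a tree from its root. At each node, let $B$ be the intersection of the events of the edges leading to it, with $B=\Omega$ at the root. If $|B|\ge2$, branch on a stage counted by $\kappa(B)$. This stage cannot have occurred earlier on the path. By induction on the depth, $B$ contains every outcome that is compatible with a configuration extending the path. So $B$ is never empty, and the process stops at singletons. If $B=\{i\}$, then $i$ is the unique outcome compatible with each such configuration. Hence $\lambda_i=1$ and $i$ lies in no stage off the path, so $p_i(\theta)$ is the product of the labels on the path.
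\end{proof}

\section{Characterising Bayesian Dirichlet Scores}
\label{sec:main}

\subsection{BD-Metric}

A \emph{prior} is a probability measure $\pi$ on $\overline\Delta$. The marginal likelihood of a sequence of observations with counts $n\in\N^\Omega$ is
\[
m(n)=\int p^n\,d\pi(p),\qquad p^n=\prod_ip_i^{n_i}.
\]
We always assume that every sequence has positive probability, that is, $\pi(\Delta)>0$. As $\overline\Delta$ is compact, $m$ determines $\pi$.

A \emph{Dirichlet prior on $\mathcal S$} is the law of $p(\theta)$ when the stages have independent Dirichlet distributions with hyperparameters $\alpha_e>0$. With $\overline\alpha_s=\sum_{e\in s}\alpha_e$, its marginal likelihood is the BD-metric
\begin{equation}\label{eq:bd}
m(n)=\lambda^n\prod_s\left[\frac{\Gamma(\overline\alpha_s)}{\Gamma(\overline\alpha_s+n(A_s))}\prod_{e\in s}\frac{\Gamma(\alpha_e+n(A_e))}{\Gamma(\alpha_e)}\right],
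\end{equation}
and its predictive probabilities are
\begin{equation}\label{eq:pred}
\frac{m(n+\one_i)}{m(n)}=\lambda_i\prod_s\ \prod_{e\in s:\,i\in A_e}\frac{\alpha_e+n(A_e)}{\overline\alpha_s+n(A_s)}.
\end{equation}
We shall assume only the following feature of these formulae.

\begin{definition}[Count-decomposable]
A function $f$ on $\N^\Omega$ is \emph{count-decomposable} if $f(n)=\prod_Ag_A(n(A))$ for some functions $g_A:\N\to(0,\infty)$, where $A$ ranges over all events.
\end{definition}

\subsection{Earlier Characterisations}

The oldest converse is due to \citet{johnson32} and was made rigorous by \citet{zabell82}. With at least three outcomes, and apart from degenerate cases, a prior is Dirichlet if the predictive probability of each $i$ depends only on $n_i$ and $n(\Omega)$. Our first theorem is of the same kind, but it allows the counts of all events to enter.

A second line of work derives Dirichlet priors from parameter independence. This was done for Bayesian networks by \citet{geiger97}, for event trees by \citet{freeman11}, and for models on decomposable graphs by \citet{massam16} and \citet{danielewska23}. In all of these results the graphical structure is given in advance.

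For models, \citet{huh14} and \citet{duarte21} proved that a rational MLE is a product of powers of linear forms, arranged in a Horn matrix. They describe the admissible matrices through discriminants, and \citet{duarte21} show that staged trees supply examples. Lemmas~\ref{lem:group} and~\ref{lem:core} below give an explicit list of the solutions when the linear forms are event counts, and they allow hyperparameters as well. Finally, \citet{bartlett13} classified the one-dimensional exponential families for which a different prediction rule, sequential normalised maximum likelihood, is independent of the order of the data.

\subsection{From Arbitrary Functions to Linear Factors}

Both theorems will reduce to the functional equation
\begin{equation}\label{eq:fe}
\sum_{i\in\Omega}\Psi_i(u)=1,\qquad \Psi_i(u)=\prod_{A\ni i}R_A(u(A)),
\end{equation}
in unknown positive functions $R_A$ of one variable. We write $\Psi(A)=\sum_{i\in A}\Psi_i$. The first lemma is an instance of the method of characteristics.

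\begin{lemma}\label{lem:line}
Suppose that \eqref{eq:fe} holds, with smooth positive factors, on an open set $D$ with $D+O\subseteq D$. Then $\Psi(u+t\Psi(u))=\Psi(u)$ for all $u\in D$ and $t\ge0$.
\end{lemma}
\begin{proof}
The matrix $H_{ik}=\partial_k\log\Psi_i=\sum_{A\ni i,k}(\log R_A)'(u(A))$ is symmetric. Differentiating \eqref{eq:fe} gives $\sum_i\Psi_iH_{ik}=0$, and so $\sum_k\Psi_k\partial_k\Psi_i=0$. Thus $\Psi$ is constant along the solutions of $\dot u=\Psi(u)$, which are therefore straight lines.
\end{proof}

For an event $B$, let $\partial_B$ denote any partial derivative of order $N$ that involves exactly the variables in $B$.

\begin{lemma}\label{lem:rational}
Suppose that the $R_A$ are positive and real-analytic on $(0,\infty)$, and that \eqref{eq:fe} holds on $O$. Then there are weights $\lambda_i>0$ and a finite list of events $A_j$, constants $a_j\ge0$ and signs $\epsilon_j=\pm1$ such that
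\begin{equation}\label{eq:linear}
\Psi_i(u)=\lambda_i\prod_{j:\,i\in A_j}L_j(u)^{\epsilon_j},\qquad L_j(u)=a_j+u(A_j).
\end{equation}
\end{lemma}
\begin{proof}
Put $\ell_A=\log R_A$ and $\phi_t(u)=u+t\Psi(u)$. The Jacobian of $\phi_t$ is $I+tPH$, where $P=\operatorname{diag}\Psi(u)$. Since $PH$ is similar to the symmetric matrix $P^{1/2}HP^{1/2}$, the Jacobian determinant $d(u,t)$ is a non-zero polynomial in $t$ with only real roots.

Call a smooth function $f$ on $O$ \emph{tame} if, for some $k$, the product $d(u,t)^kf(\phi_t(u))$ is a polynomial in $t\ge0$ with coefficients smooth in $u$. Tame functions form a vector space. By the chain rule and Cramer's rule, their partial derivatives are tame. By Lemma~\ref{lem:line}, $\log\Psi_i$ is tame. For $i\in B$ we have
\[
\partial_B\log\Psi_i=\sum_{A\supseteq B}\ell_A^{(N)}(u(A)),
\]
so downward induction on $A$ shows that each $\ell_A^{(N)}(u(A))$ is tame. Fixing $u$ and varying $t$, we see that $\ell_A^{(N)}$ agrees on a half-line with a rational function whose poles are real. By analyticity they agree on $(0,\infty)$, so the poles are at most zero. In particular, $\ell_A$ continues to the upper half-plane, and from there across every real point other than these poles.

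Restrict \eqref{eq:fe} to a line $u+t\one_\Omega$ with $u\in O$. A pole $z$ of $\ell_A^{(N)}$ is met at $t_0=(z-u(A))/|A|$. Choose $u$ so that poles belonging to different events are met at different times. Continue \eqref{eq:fe} through the upper half-plane to the vicinity of $t_0$. There it reads $R_AY=Z$, where $Y$ and $Z$ involve only the other events and so are holomorphic at $t_0$. Moreover, $Y$ is not identically zero, because it is positive for $t>0$. Hence $R_A$ extends meromorphically across $z$, with some integer order $c_z$.

Let $Q_A(x)=\prod_z(x-z)^{c_z}$. The $N$th derivative of $\log(R_A/Q_A)$ is rational and has no poles. Thus $R_A$ is $Q_A$ times the exponential of a real polynomial, and
\[
\Psi_i(u)=\exp(h_i(u))\prod_{A\ni i}Q_A(u(A))
\]
for real polynomials $h_i$. Exponentials of polynomials that are distinct modulo constants are linearly independent over the rational functions. If some $h_i$ were not constant, the terms $\Psi_k$ with $h_k-h_i$ constant would therefore sum to zero. This is impossible, as they are positive on $O$. So every $h_i$ is constant.
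\end{proof}

\subsection{Recovering the Stages}

By a \emph{BD identity} we mean an identity of rational functions $\sum_i\Psi_i=1$, where $\Psi$ has the form \eqref{eq:linear} with $\lambda_i>0$ and arbitrary real $a_j$. A factor $L_j$ is a \emph{numerator} if $\epsilon_j=1$ and a \emph{denominator} if $\epsilon_j=-1$. Factors may be repeated.

\begin{definition}[Grouping]
A \emph{grouping} assigns each numerator to a denominator in such a way that every denominator is the sum of the numerators assigned to it.
\end{definition}

\begin{lemma}\label{lem:group}
A grouping of a BD identity defines a staged partition, with the numerators as edges, the groups as stages and the $\lambda_i$ as weights.
\end{lemma}
\begin{proof}
Comparing linear parts shows that the event of each denominator is the disjoint union of the events of its numerators. This gives condition (a).

Let $\Phi(u)=\lim_{t\to\infty}\Psi(tu)=p(\hat\theta(u))$, with $\hat\theta$ as in \eqref{eq:mle}. Then $\Phi$ satisfies \eqref{eq:fe} on $O$ and is homogeneous of degree zero. Letting $t\to\infty$ in Lemma~\ref{lem:line} gives $\Phi\circ\Phi=\Phi$. At a fixed point $q$ the Jacobian of $\Phi$ is therefore idempotent, so its rank equals its trace. The trace is
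\[
\sum_iq_i\sum_{j:\,i\in A_j}\frac{\epsilon_j}{q(A_j)}=\sum_j\epsilon_j=\dim\Theta .
\]
Since $\Phi$ factors through $\hat\theta:O\to\Theta$, the image of $\hat\theta$ contains an open subset of $\Theta$. The polynomial $\sum_ip_i(\theta)-1$ vanishes there, and hence on all of $\Theta$. This gives condition (b).
\end{proof}

It remains to show that a grouping always exists. For this we need to move edges between stages, much as swaps and resizes do in a tree \citep{gorgen18}.

\begin{lemma}\label{lem:exchange}
Let $s_0,\dots,s_r$ be distinct stages of a staged partition, and let $V_h$ be the span of the vectors $\one_{A_e}$ with $e\in s_0\cup\dots\cup s_h$. Suppose that $\one_{A_{s_h}}\in V_{h-1}$ for $1\le h\le r$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item We have $\dim V_r=1+\sum_{h=0}^r(|s_h|-1)$.
\item Let $B_1,\dots,B_q$ be disjoint sets whose indicators lie in $V_r$. The edges of $s_0,\dots,s_r$ can be redistributed among these stages so that each $A_{s_h}$ is still the disjoint union of the events of its edges, and each $B_l$ is a union of events of edges of $s_0$.
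\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $r$. The case $r=0$ is clear. For $r\ge1$ we first prove the following.
\begin{quote}
$(*)$ For any $i\in A_{s_r}$ and $e\in s_r$, there is an $i'\in A_e$ such that $w_{i'}=w_i$ for all $w\in V_{r-1}$.
\end{quote}
By induction on $h$, all vectors in $V_h$ vanish outside $A_{s_0}$, so $A_{s_r}\subseteq A_{s_0}$. Take a configuration $x$ compatible with $i$, and form $x'$ by changing its edge in $s_r$ to $e$. The same outcomes outside $A_{s_0}$ are compatible with $x$ and with $x'$, and their total weight is at most $1-\lambda_i$. Hence some $i'\in A_{s_0}$ is compatible with $x'$. Now take $h=0,\dots,r-1$ in turn. The event $A_{s_h}$ contains both or neither of $i$ and $i'$, and $x$ and $x'$ agree on $s_h$. So no vector in $V_h$ separates $i$ from $i'$, and in particular $\one_{A_{s_{h+1}}}$ does not. Finally $i'\in A_{s_r}$, which forces $i'\in A_e$. This proves $(*)$.

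By $(*)$, a combination $\sum_{e\in s_r}\gamma_e\one_{A_e}$ lies in $V_{r-1}$ only if all $\gamma_e$ are equal. This gives (a).

For (b), write $\one_{B_l}=w^l+\sum_{e\in s_r}\gamma^l_e\one_{A_e}$ with $w^l\in V_{r-1}$ and $\min_e\gamma^l_e=0$. If all $\gamma^l_e$ are zero, the induction hypothesis applies directly. Suppose not. By $(*)$, for each $i\in A_{s_r}$ and $e\in s_r$, the numbers $w^l_i+\gamma^l_e$ lie in $\{0,1\}$ and their sum over $l$ is at most one. Hence all these $w^l_i$ and $\gamma^l_e$ lie in $\{0,1\}$. Choosing $e$ with some $\gamma^l_e=1$ shows that every $w^l$ vanishes on $A_{s_r}$. Thus $w^l$ is the indicator of $B_l\setminus A_{s_r}$, and $B_l\cap A_{s_r}$ is a union of events of edges of $s_r$. Apply the induction hypothesis to the sets $B_l\setminus A_{s_r}$ together with $A_{s_r}$. Then exchange the edges of $s_0$ that make up $A_{s_r}$ with the edges of $s_r$.
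\end{proof}

\begin{lemma}\label{lem:core}
Every BD identity has a grouping.
\end{lemma}
\begin{proof}
We use induction on the number of factors, over all outcome sets at once. With no factors there is nothing to prove. If a numerator equals a denominator, we cancel the pair and make it a group. So assume that there is no such pair.

\medskip\noindent
\emph{Step 1: reduction to a single class.} Let $D$ be the set on which all $L_j$ are positive, and put $\rho_j=\Psi(A_j)/L_j$. Fix $u\in D$. Since $L_j(u+t\Psi(u))=(1+t\rho_j(u))L_j(u)$, Lemma~\ref{lem:line} gives
\[
\prod_{j:\,i\in A_j}(1+t\rho_j(u))^{\epsilon_j}=1\qquad\text{for all $i$ and all $t\ge0$.}
\]
Sort the factors into classes according to the value of $\rho_j(u)>0$. By unique factorisation in $t$, each class $K$ is balanced, meaning that $\sum_{j\in K}\epsilon_j\one_{A_j}=0$.

Let $\rho_K$ be the value on the class $K$, and let $v=u-\Psi(u)/\rho_K$. Then $L_j(v)=(1-\rho_j(u)/\rho_K)L_j(u)$, which is zero exactly when $j\in K$. For $w\in D$, evaluate the identity at $v+\delta(w-v)$ and let $\delta\to0$. Because every class is balanced, we obtain
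\[
\sum_i\lambda_i'\prod_{j\in K:\,i\in A_j}L_j(w)^{\epsilon_j}=1,\qquad
\lambda_i'=\lambda_i\prod_{j\notin K:\,i\in A_j}L_j(u)^{\epsilon_j}>0 .
\]
This is a BD identity in $w$ whose factors are those of $K$. If some $u\in D$ has two or more classes, we group each class by induction and are done.

Otherwise all the rational functions $\rho_j$ coincide, and the point $v$ is a common zero of the factors. Translating by $v$, we may assume that
\begin{equation}\label{eq:block}
L_j(u)=u(A_j),\qquad \sum_j\epsilon_j\one_{A_j}=0,\qquad \Psi(A_j)=\rho(u)\,u(A_j)\ \text{ for all }j,
\end{equation}
for a single rational function $\rho$.

\medskip\noindent
\emph{Step 2: a minimal event.} Let $F$ be minimal under inclusion among the $A_j$. The factors with event $F$ all have the same sign. Let $c\ne0$ be the sum of these signs. By balance there is another event $A_j$, and it is not contained in $F$. Take $u=\delta$ on $F$ and $u=1$ elsewhere, and let $\delta\to0$. Then $\Psi(F)$ is of exact order $\delta^c$ and is at most one, so $c>0$. Also $\rho=\Psi(F)/u(F)$ is of exact order $\delta^{c-1}$, while $\rho=\Psi(A_j)/u(A_j)$ stays away from zero. So $c=1$. Thus $F$ is the event of one numerator, and the event of every other factor meets $\Omega'=\Omega\setminus F$.

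\medskip\noindent
\emph{Step 3: groupings modulo $F$.} Fix the coordinates of $u$ on $F$ at a vector $y$ with $y(F)=0$. The terms $\Psi_i$ with $i\in F$ vanish, leaving a BD identity on $\Omega'$ with one factor fewer. By induction it has a grouping. There are finitely many assignments of numerators to denominators, and the set of $y$ for which a given one is a grouping is empty or a linear subspace. So some assignment works for all $y$ with $y(F)=0$. Writing $A_s$ for the event of the denominator of the group $s$, this means that
\begin{equation}\label{eq:mod}
\one_{A_s}=\sum_{e\in s}\one_{A_e}+k_s\one_F\qquad\text{for every }s,
\end{equation}
where the $k_s$ are necessarily integers. By balance, $\sum_sk_s=1$.

Among all assignments of the numerators other than $F$ that satisfy equations of the form \eqref{eq:mod}, choose one with the fewest non-zero $k_s$. If no $k_s$ is negative, then one equals $1$ and the rest are zero. Adding $F$ to that group finishes the proof. So suppose, for a contradiction, that $k_{s_0}<0$ for some $s_0$. Note that by Lemma~\ref{lem:group}, applied with $y=0$, the groups form a staged partition of $\Omega'$.

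\medskip\noindent
\emph{Step 4: a subspace containing few denominators.} Extend $s_0$ to a maximal sequence $s_0,\dots,s_r$ of distinct groups such that, for $h\ge1$, we have $k_{s_h}=0$ and $\one_{A_{s_h}}$ lies in the span of the $\one_{A_e}$ with $e\in s_0\cup\dots\cup s_{h-1}$. Let $V\subseteq\R^\Omega$ be the span of the $\one_{A_e}$ with $e\in s_0\cup\dots\cup s_r$. Then $\dim V\le1+\sum_h(|s_h|-1)$. By Lemma~\ref{lem:exchange}(a), restriction to $\Omega'$ is injective on $V$. In particular $\one_F\notin V$, and so $\one_{A_{s_0}}\notin V$ by \eqref{eq:mod}.

We claim that the denominators of $s_1,\dots,s_r$ are the only ones with indicators in $V$. Suppose that $\one_{A_s}\in V$ for a group $s$ outside the sequence. By maximality, $k_s\ne0$. Redistribute the edges of $s_0,\dots,s_r$ as in Lemma~\ref{lem:exchange}(b), with $B_1=A_s\setminus F$. Equalities between vectors of $V$ that hold on $\Omega'$ hold on $\Omega$. Hence the $k_{s_h}$ are unchanged, and $\one_{A_s}=\sum_{e\in I}\one_{A_e}$ for some $I\subseteq s_0$. Now exchange $I$ with the numerators of $s$. This replaces $k_s$ by $0$ and $k_{s_0}$ by $k_{s_0}+k_s$. The number of non-zero coefficients has fallen, contrary to our choice. This proves the claim.

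\medskip\noindent
\emph{Step 5: the contradiction.} Let $\sigma=\sum_{e\in s_0}\one_{A_e}$, and let $U$ be its support. Since $k_{s_0}<0$, equation \eqref{eq:mod} gives $F\subseteq U$. By induction along the sequence, all vectors in $V$ vanish outside $U$. Choose a generic $v$ orthogonal to $V$, so that $v(A_j)=0$ exactly when $\one_{A_j}\in V$. Adding a large multiple of $\one_{\Omega\setminus U}$, we may also assume that $v(A_j)>0$ whenever $A_j\not\subseteq U$.

Put $u=v+\delta\one_\Omega$ and let $\delta\to0$. By Step 4, the order of vanishing of $\Psi_i$ is at least the $i$th coordinate of
\[
\sum_{h=0}^r\sum_{e\in s_h}\one_{A_e}-\sum_{h=1}^r\one_{A_{s_h}}=\sigma .
\]
Hence $\Psi_i\to0$ for $i\in U$, whereas $\Psi_i$ has a positive limit for $i\notin U$. Since $v(F)\ne0$, we get $\rho=\Psi(F)/u(F)\to0$. By \eqref{eq:block}, $\Psi(A_j)\to0$ for every $j$, so every $A_j$ lies in $U$. The terms $\Psi_i$ with $i\notin U$ are then constants, and the limit shows that their sum is one. Therefore $\Psi(U)$ is identically zero. This is impossible, since it is positive on $O$.
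\end{proof}

\subsection{Priors}

We need a differential test for sums of functions of event counts.

\begin{lemma}\label{lem:ridge}
Let $C\subseteq O$ be a non-empty open convex cone. Let $f:C\to\R$ be either real-analytic, or continuous and homogeneous of degree one. Suppose that, in the sense of distributions,
\begin{equation}\label{eq:pde}
\partial_i^2\partial_kf=\partial_i\partial_k^2f\qquad\text{for all }i,k\in\Omega.
\end{equation}
Then $f(u)=\sum_AG_A(u(A))$ for real-analytic functions $G_A$ on $(0,\infty)$.
\end{lemma}
\begin{proof}
By \eqref{eq:pde}, a partial derivative of $f$ depends only on its order and on the set of variables involved. Put
\[
h_A=\sum_{B\supseteq A}(-1)^{|B\setminus A|}\partial_Bf,\qquad\text{so that}\qquad \partial_Bf=\sum_{A\supseteq B}h_A .
\]
If $i\notin A$, the terms for $B$ and $B\cup\{i\}$ cancel in $\partial_ih_A$, so $\partial_ih_A=0$. If $i,k\in A$, then $\partial_ih_A=\partial_kh_A$. In the homogeneous case, these facts and Euler's relation show that $u(A)^{N-1}h_A$ has zero gradient. Then all derivatives of $f$ of order $N$ are analytic, and so is $f$.

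In both cases, therefore, $h_A=G_A^{(N)}(u(A))$ for an analytic $G_A$. The difference $f-\sum_AG_A(u(A))$ is a polynomial, and its homogeneous parts satisfy \eqref{eq:pde}. For the part of degree $d\ge1$, repeat the definition of $h_A$ with derivatives of order $d$, taking $\partial_B=0$ when $|B|>d$. The $h_A$ are now constants, and the part equals $\sum_Ah_Au(A)^d/d!$. So the polynomial can be absorbed into the $G_A$.
\end{proof}

For a step $h>0$, let $T_i$ be the shift $u\mapsto u+h\one_i$, and put
\[
\square=(T_i-1)(T_k-1)(T_i-T_k).
\]
Every function of a single count $u(A)$ is annihilated by one of the three factors. Also, $h^{-3}\square f\to(\partial_i^2\partial_k-\partial_i\partial_k^2)f$ as $h\to0$, in the sense of distributions.

\begin{theorem}\label{thm:priors}
For a prior $\pi$ with marginal likelihood $m>0$, the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
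\item The marginal likelihood $m$ is count-decomposable.
\item Each predictive probability $m(n+\one_i)/m(n)$ is count-decomposable, with functions $g_A$ that may depend on $i$.
\item The prior $\pi$ is a Dirichlet prior on a staged partition, so that $m$ is the BD-metric \eqref{eq:bd}.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii). Assume (ii), and fix $i\ne k$ and an integer $h\ge1$. The operator $\square$ annihilates every increment of $\log m$, so $\square\log m$ is a constant $b$ on $\N^\Omega$. Sum it over the points $h(x\one_i+y\one_k)$ with integers $0\le x,y<K$. The sum telescopes to eight values of $\log m$. Each is at most a constant times $K$ in size, because $1\ge m(n)\ge\eta^{1+n(\Omega)}$ for some $\eta>0$. As the sum equals $K^2b$, we have $b=0$.

Let $\pi_0$ be $\pi$ conditioned on $\Delta$, and let $m_0(u)=\int p^u\,d\pi_0$. This function is bounded and holomorphic where all $u_i$ have positive real part, and $m=\pi(\Delta)m_0$ at positive integer vectors. Thus, for positive integer $u$ and $h$, the equation $\square\log m=0$ reads
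\begin{multline*}
m_0(u+2h\one_i+h\one_k)\,m_0(u+2h\one_k)\,m_0(u+h\one_i)\\
=m_0(u+h\one_i+2h\one_k)\,m_0(u+2h\one_i)\,m_0(u+h\one_k).
\end{multline*}
By Carlson's theorem, a bounded holomorphic function on the right half-plane that vanishes at the positive integers is zero. Applying this to one variable at a time extends the identity to all $u\in O$ and $h>0$. So $\log m_0$ satisfies \eqref{eq:pde}, and $\log m_0=\sum_AG_A(u(A))$ by Lemma~\ref{lem:ridge}.

The functions $\Psi_i(u)=m_0(u+\one_i)/m_0(u)$ now satisfy \eqref{eq:fe}, with $R_A(x)=\exp(G_A(x+1)-G_A(x))$. Lemmas~\ref{lem:rational}, \ref{lem:core} and~\ref{lem:group} provide a staged partition and constants $\alpha_e\ge0$ such that
\begin{equation}\label{eq:solution}
\Psi(u)=p(\theta(u)),\qquad\theta_e(u)=\frac{\alpha_e+u(A_e)}{\overline\alpha_s+u(A_s)}\quad\text{for }e\in s .
\end{equation}
Delete the one-edge stages. By Lemma~\ref{lem:ratio}, $\theta_e(u)=\Psi(A_e)/\Psi(A_s)$, which has a positive limit as $u\to0$ in $O$. If $\alpha_e$ were zero, taking $u=\delta^2$ on $A_e$ and $u=\delta$ elsewhere would give the limit zero. So all $\alpha_e$ are positive. By continuity, $m_0$ satisfies \eqref{eq:pred} on all of $\N^\Omega$. Hence $\pi_0$ is the corresponding Dirichlet prior.

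It remains to show that $\pi=\pi_0$. The function $f=\log(m/m_0)$ is constant on the positive integer vectors. Each increment $f(n+\one_l)-f(n)$ vanishes there and has the form $\sum_A\gamma_A(n(A))$. We isolate its terms by differencing, as in \citet{diaconis84}. Fix $A$. For each event $B\ne A$ there is an integer vector $v$ with $v(A)=1$ and $v(B)=0$. Differencing along all these vectors shows that a difference of high order of $\gamma_A$ vanishes at large arguments. So $\gamma_A$ is a polynomial plus a finitely supported function. The sum of the polynomial parts vanishes when all $n_i$ are large, and hence identically. The increments of $f$ are therefore bounded. Comparing $n$ with $n+\one_\Omega$ shows that $f$ is bounded, say $m\le c\,m_0$. Expanding $(1-p_i)^K=(\sum_{k\ne i}p_k)^K$ now gives
\[
\pi(p_i=0)\le\int(1-p_i)^Kd\pi\le c\int(1-p_i)^Kd\pi_0\longrightarrow0\qquad(K\to\infty).
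\]
Thus $\pi(\Delta)=1$.
\end{proof}

\subsection{Models and the BDepu}

Let $\M$ be any model, and let $\LL(u)=\sup_{p\in\M}\sum_iu_i\log p_i$ be its maximised log-likelihood. For $u\in O$ the supremum is attained. Let $\Phi(u)$ be a maximiser, with ties broken in any fixed way. Given an \emph{imaginary sample} $a\in O$, define the \emph{sequential score} of observations $x_1,\dots,x_K$ as
\begin{equation}\label{eq:seq}
\prod_{t=1}^K\Phi_{x_t}(a+\one_{x_1}+\dots+\one_{x_{t-1}}).
\end{equation}
This score makes no reference to a representation of $\M$. By de Finetti's theorem, it is a marginal likelihood exactly when it does not depend on the order of the observations.

\begin{theorem}\label{thm:models}
For a model $\M$, the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $\M$ is the model of a staged partition.
\item $\M$ is the support, within $\Delta$, of a prior with count-decomposable marginal likelihood.
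\item The maximised likelihood $\exp\LL(n)$ is count-decomposable.
\item For every imaginary sample $a\in O$, the sequential score does not depend on the order of the observations.
\end{enumerate}
In that case the sequential score is the BD-metric \eqref{eq:bd} with $\alpha_e=a(A_e)$.
\end{theorem}
\begin{proof}
Statements (i) and (ii) are equivalent by Theorem~\ref{thm:priors}. Under (i),
\[
\exp\LL(n)=\lambda^n\prod_en(A_e)^{n(A_e)}\Big/\prod_sn(A_s)^{n(A_s)},
\]
with $0^0=1$, which gives (iii). Comparing \eqref{eq:mle} with \eqref{eq:pred} gives the last sentence of the theorem, and hence (iv).

For the converses, note that $\LL$ is convex and homogeneous of degree one on $O$, and that $\log\Phi(u)$ is a subgradient at $u$. Under (iii), $\square\LL=0$ for positive integer $u$ and $h$. By homogeneity and continuity this holds for all $u\in O$ and $h>0$, so $\LL$ satisfies \eqref{eq:pde}.

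Under (iv), two observations give $\Phi_i(u)\Phi_k(u+\one_i)=\Phi_k(u)\Phi_i(u+\one_k)$ for all $u\in O$. Now $\log\Phi=\nabla\LL$ almost everywhere, and $\nabla\LL$ is homogeneous of degree zero. So for every $h>0$,
\begin{equation}\label{eq:commute}
(T_i-1)\partial_k\LL=(T_k-1)\partial_i\LL
\end{equation}
in the sense of distributions. The terms of order $h^2$ in this equation give \eqref{eq:pde} again.

In either case Lemma~\ref{lem:ridge} gives $\LL=\sum_AG_A(u(A))$. Hence $\log\Phi=\nabla\LL$ everywhere, and $\Phi$ satisfies \eqref{eq:fe} with $R_A=\exp G_A'$. By Lemmas~\ref{lem:rational}, \ref{lem:core} and~\ref{lem:group}, $\Phi$ has the form \eqref{eq:solution} for a staged partition $\mathcal S$. Since $\Phi(tu)=\Phi(u)$, letting $t\to\infty$ shows that $\Phi$ is the MLE \eqref{eq:mle} of $\mathcal S$. By Gibbs' inequality, every model is the image of its MLE. So $\M=\M(\mathcal S)$.
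\end{proof}

For semi-algebraic models, and more generally for models that are smooth near one of their points, a single imaginary sample is enough in (iv). We prove this in \ref{app:single}.

For an imaginary sample size $\alpha>0$, define the BDepu of a staged partition by setting $\alpha_e=\alpha|A_e|/N$ in \eqref{eq:bd}. On square-free staged trees this is the score of \citet{hughes22}, and the next statement contains their theorem.

\begin{corollary}\label{cor:bdepu}
Two staged partitions of $\Omega$ have the same BDepu for all data if and only if they have the same model.
\end{corollary}
\begin{proof}
The BDepu is the sequential score with $a=(\alpha/N)\one_\Omega$, so it is determined by the model. Conversely, it determines the prior, whose support in $\Delta$ is the model.
\end{proof}

\section{Analysing a Model Without a Root}
\label{sec:example}

Each of three people independently names one of the other two, with $x$ naming $y$ with probability $\theta_{xy}$. Exactly one cycle forms, and only this cycle is recorded. There are five outcomes: the pairs $12$, $13$ and $23$, and the two rotations $+$ and $-$. Their probabilities are
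\begin{gather*}
p_{12}=\theta_{12}\theta_{21},\qquad p_{13}=\theta_{13}\theta_{31},\qquad p_{23}=\theta_{23}\theta_{32},\\
p_+=\theta_{12}\theta_{23}\theta_{31},\qquad p_-=\theta_{13}\theta_{32}\theta_{21}.
\end{gather*}
This is a staged partition with one stage for each person. It comes from the well-known partition of the three-dimensional cube that no decision tree produces. That some missingness mechanisms cannot be realised sequentially was observed by \citet{robins97}.

The event of each stage omits the pair formed by the other two people. So $\kappa(\Omega)=0$, and by Lemma~\ref{lem:tree} no square-free staged tree has this model, under any parametrisation. Nevertheless, the model has a BDepu. With $\alpha=5$ every edge has hyperparameter $2$, and
\[
\text{BDepu}=\prod_{c\in\{12,13,23\}}\frac{6\,\Gamma(2+n_c+n_+)\,\Gamma(2+n_c+n_-)}{\Gamma(4+n(\Omega)-n_c)} .
\]
A first observation has probability $1/4$ of being each pair and $1/8$ of being each rotation.

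The model has a second representation, because a cycle leaves a person exactly when it enters them. We may group the six edges by their heads instead of their tails, which reverses the direction of naming. The MLE is unchanged, and so are the model and the BDepu. For general hyperparameters $\alpha_{xy}$, the two representations have the same numerators in \eqref{eq:pred}. Their denominators, and hence their scores, agree exactly when
\[
\sum_{y\ne x}\alpha_{xy}=\sum_{y\ne x}\alpha_{yx}\qquad\text{for }x=1,2,3.
\]
This is the mass conservation that \citet{hughes22} found to be central for trees. It is also the condition under which a Dirichlet environment can be reversed in time \citep{sabot11}.

\section{Discussion}
\label{sec:discussion}

We have shown that the usual assumptions behind BD scores follow from the shape of the score. Once a marginal likelihood factorises over event counts, the model must have stages, the stages must be independent \emph{a priori}, and their distributions must be Dirichlet. A modeller who wants any other prior has to give up this factorisation. Theorem~\ref{thm:models} shows that the same models arise if one asks instead for a maximised likelihood that factorises, or for a coherent use of imaginary samples.

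The one feature of a staged tree that is not forced is the order of its stages. This matters for causal discovery. A model can have a closed-form MLE, a conjugate prior and a score-equivalent BD score without describing any sequential unfolding of events. Restricting a search to square-free staged trees is therefore an additional assumption, and Lemma~\ref{lem:tree} states exactly what it is. Since the BDepu is defined on the larger class, the assumption can be examined with the same score.

Our results concern unweighted counts. A staged tree that is not square-free has a BD-metric in weighted counts, because a path can use a label more than once. The analogue of Theorem~\ref{thm:priors} fails in that setting, as the example in \ref{app:weighted} shows. We have not classified the priors whose marginal likelihoods factorise over weighted counts.

\appendix

\section{A Single Imaginary Sample}
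\label{app:single}

Suppose that $\M$ is a smooth submanifold near one of its points $q$. Every semi-algebraic model has such a point. Suppose also that the sequential score \eqref{eq:seq} is independent of order for one $a\in O$. We show that $\M$ is the model of a staged partition.

For $u=q$ the log-likelihood has a unique, non-degenerate maximum on $\M$, at $q$. By compactness and the implicit function theorem, $\LL$ is smooth near $q$. It is therefore smooth on an open convex cone $C$, where $\log\Phi=\nabla\LL$. Fix $u\in C$ and choose $n_h\in\N^\Omega$ with $h(a+n_h)\to u$ as $h\to0$. By order independence and homogeneity, \eqref{eq:commute} holds at the point $h(a+n_h)$ for small $h$. Taylor expansion about this point gives \eqref{eq:pde} at $u$. Lemma~\ref{lem:ridge} then yields analytic functions $R_A$ that solve \eqref{eq:fe} on $C$, and hence on $O$. As in Theorem~\ref{thm:models}, it follows that $\Phi$ agrees on $C$ with the MLE $\Phi^*$ of a staged partition.

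Let $m$ and $m^*$ be the sequential scores given by $\Phi$ and $\Phi^*$. Both are marginal likelihoods. At positive integer vectors each agrees with a bounded holomorphic function, obtained by integrating $p^u$ over $\Delta$. Choose a basis $b_1,\dots,b_N$ of $\R^\Omega$ consisting of integer vectors in $C$. Choose a positive integer vector $n_0$ such that $n_0+a+y\in C$ whenever $0\le y\le b_j$ for some $j$. The two scores have the same predictive probabilities along every increasing path from a point of $n_0+\sum_j\N b_j$ to its translate by a $b_j$. So $m/m^*$ is constant on this set. By Carlson's theorem in each of the $N$ coefficients, followed by analytic continuation, $m/m^*$ is constant on all positive integer vectors.

Hence $\Phi(a+n)=\Phi^*(a+n)$ for all such vectors $n$. The two maximised log-likelihoods then agree on a dense set of rays, and so on $O$. Taking gradients gives $\Phi=\Phi^*$, and the two models coincide.

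\section{Weighted Counts}
\label{app:weighted}

The following example is adapted from the formula for edge-reinforced random walk on a triangle; see \citet{diaconis06}. Let $\Omega=\{1,2,3,4\}$, and put $X=1+2n_1+n_4$, $Y=1+2n_2+n_4$ and $Z=1+2n_3+n_4$. Define $m$, normalised by $m(0)=1$, by
\[
m(n)\propto\frac{2^{\,n_4-X-Y-Z}\,\Gamma(X)\Gamma(Y)\Gamma(Z)}{\Gamma(\frac{X+Y+1}{2})\,\Gamma(\frac{X+Z+1}{2})\,\Gamma(\frac{Y+Z}{2})}.
\]
The ratios $m(n+\one_i)/m(n)$ are the four terms on the left of the identity
\begin{multline*}
X(X+1)(Y+Z)+Y(Y+1)(X+Z+1)+Z(Z+1)(X+Y+1)+2XYZ\\
=(X+Y+1)(X+Z+1)(Y+Z),
\end{multline*}
each divided by the right-hand side. They sum to one, so $m$ is a marginal likelihood by de Finetti's theorem. It is a product of functions of weighted counts.

Since $m(n+2\one_4)=4m(n+\one_1+\one_2+\one_3)$ for all $n$, the prior is supported on the surface $p_4^2=4p_1p_2p_3$. Suppose that it came from independent Dirichlet distributions on the stages of a staged tree, square-free or not. The parameters of a staged tree can be recovered from $p$, so at most two stages could have more than one edge. The denominators of the predictive probabilities would then have linear factors in at most two directions. But the fourth predictive probability above has three. Hence this prior is not a Dirichlet prior on any staged tree. It is not one on a staged partition either, because the linear factors in \eqref{eq:pred} involve only unweighted counts.

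\end{document}
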